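\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\what}{\hat{\mathbf{w}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
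\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ss}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\Pperp}{\mathcal{P}_\perp}
\newcommand{\geff}{\gamma_{\mathrm{eff}}}
\newcommand{\seff}{\bar\sigma^2_{\mathrm{eff}}}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}

\title{One Integration by Parts: A Short Proof of the Error Asymptotics for Pretraining and Linear Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard route to learning from few labels is to extract a representation from unlabelled data and fit a linear probe on top of it. Njaradi, Domin\'e, Swanson, Mondelli and Saxe modelled this pipeline as principal component analysis followed by least squares on an independent sample, both with spiked Gaussian inputs, and found the almost sure limits of the estimation, generalisation and training errors. Their proof imports the asymptotics of sample eigenvectors from resolvent-based random matrix theory. We give a short proof of the same three theorems, under the same assumptions, that imports no result about eigenvectors. We randomise the direction of the spike and integrate by parts on the sphere. This gives one linear identity for the eigenvector overlaps, together with its concentration, and the identity determines the projections in both stages of learning. The only random matrix results we use are the Marchenko--Pastur law and the extreme singular value bounds for a matrix of i.i.d.\ standard Gaussians.
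\end{abstract}

\section{Introduction}

Many learning systems are trained in two stages: a representation is learned from unlabelled data, and a simple predictor is then fitted to it with a limited number of labels. The size of the representation matters. A small one discards signal, while a large one leaves the predictor with many parameters to estimate.

Njaradi et al.~\cite{source} quantified this trade-off exactly for principal component analysis (PCA) followed by linear regression. Their main result, Theorems~1--3 of \cite{source}, gives the high-dimensional limits of three errors, and their phase diagrams for the optimal representation size are computed from it. The difficulty lies in two random projections: one onto the retained principal components, and one onto the row space of the compressed labelled data. In \cite{source}, both are controlled through limiting eigenvector-weighted spectral measures. These are taken from Green and Romanov~\cite{green} and extended to signed measures using the deterministic equivalent of Rubio and Mestre~\cite{rubio}. On that route one proves a limit for bilinear forms of the resolvent, inverts a Stieltjes transform, and identifies separately a bulk density, an atom at zero and an outlier.

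Here, we show that the symmetry of the model gives both projections directly. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove a linear identity for the overlaps between the spike and the sample eigenvectors by one integration by parts, which also gives almost sure convergence (Lemmas~\ref{lem:ibp} and~\ref{lem:overlap}).
\item We obtain each of the two projections by substituting one test matrix into this identity (Lemmas~\ref{lem:P} and~\ref{lem:Pi}). The three cases for the pretraining projection in \cite{source} become one formula, and the overlap of the leading principal component is a consequence of the argument.
\item We deduce the three error limits at full strength (Theorems~\ref{thm:est}--\ref{thm:train}). Convergence is almost sure, the two spikes may differ, and the pretraining spike may be below, at or above the detection threshold. The number of retained components may stay fixed, or exceed the pretraining sample size.
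\end{itemize}
The theorems are those of \cite{source}; what we contribute is the proof.

\section{Related work}

\textbf{High-dimensional regression.} With Gaussian inputs, omitted features act as extra label noise once their regression on the retained features has been removed. This is a classical device \cite{breiman,belkin,hastie}. Our reduction of the errors to the two projections (Appendix~\ref{app:ideas}) is the conditional Gaussian decomposition of \cite{source}, written without block matrices. Limits for minimum-norm regression under general and spiked covariances are given in \cite{hastie,li}; we do not use them.

\textbf{Spiked covariance models.} In the spiked model \cite{johnstone}, the top sample eigenvalue undergoes the Baik--Ben Arous--P\'ech\'e transition \cite{bbp}. Paul~\cite{paul} found the overlap of the top eigenvector with the spike, and used the invariance under rotations fixing the spike, as we do. Bulk overlaps were computed by Ledoit and P\'ech\'e~\cite{ledoit}. Closest to our Lemmas~\ref{lem:overlap} and~\ref{lem:P} is the explicit spectral measure in the direction of the spike, found by Noiry~\cite{noiry}; see \cite{green,lecoiu} for its use in regression. In particular, the bulk overlap profile is already known to be the reciprocal of an affine function. These works reach the measure through Stieltjes transforms, whereas we derive the affine relation first and never need the measure.

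\textbf{Stein identities on the sphere.} Under a uniform prior, the posterior law of a spike is a Bingham distribution \cite{bingham}; see \cite{hoff} and \cite[Appendix~D]{yekutieli}. The corresponding spherical integrals have been used for testing \cite{onatski} and for large deviations of the top eigenpair \cite{biroli}. Integration by parts on the sphere gives the Stein operators of directional statistics \cite{xu,fischer}. Testing a Stein identity against powers of the statistic is a familiar way to bound its moments; compare \cite{chatterjee}. We combine these ingredients to compute eigenvector overlaps, a use of them that we have not seen elsewhere.

\section{Setup}\label{sec:setup}

We work in the model of \cite{source}. Fix $\lambda_u,\lambda_l>1$, let $\bv,\bq\in\RR^p$ be deterministic unit vectors, and set
\[
\bSigma_u=\I_p+(\lambda_u-1)\bv\bv^\top,\qquad \bSigma_l=\I_p+(\lambda_l-1)\bq\bq^\top .
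\]
\begin{enumerate}[leftmargin=*]
\item \emph{Pretraining.} The matrix $\X_u\in\RR^{n_u\times p}$ has i.i.d.\ $\mathcal N(0,\bSigma_u)$ rows. For $1\le m\le p$, the columns of $\bU_m\in\RR^{p\times m}$ are the top $m$ orthonormal eigenvectors of $\X_u^\top\X_u$, where the basis of the kernel is drawn uniformly at random. Put $\Pm=\bU_m\bU_m^\top$ and $\Pperp=\I_p-\Pm$.
\item \emph{Probing.} The matrix $\X_l\in\RR^{n_l\times p}$ has i.i.d.\ $\mathcal N(0,\bSigma_l)$ rows. The labels are $\y_l=\X_l\w+\bxi$, with a deterministic task vector $\w$ and noise $\bxi\sim\mathcal N(0,\sigma^2\I_{n_l})$. The pretraining stage, $\X_l$ and $\bxi$ are independent.
\end{enumerate}
The estimator is $\what=(\X_l\Pm)^\dagger\y_l$. With $(\x,y)$ a fresh labelled example, its errors are
\[
E^{\mathrm{est}}=\EE_{\bxi}\|\w-\what\|^2,\qquad
E^{\mathrm{gen}}=\EE_{\x,y,\bxi}(y-\x^\top\what)^2,\qquad
E^{\mathrm{train}}=\frac1{n_l}\EE_{\bxi}\|\y_l-\X_l\what\|^2 .
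\]
As $p\to\infty$, we assume
\[
\frac p{n_u}\to\gamma_u\in(0,\infty),\quad \frac p{n_l}\to\gamma_l\in(0,\infty),\quad \frac mp\to\alpha\in[0,1],\quad \|\w\|^2\to\bar w\in(0,\infty),
\]
and $\geff:=\alpha\gamma_l\ne1$. We also assume that $\rho_{\ba,\bb}:=\lim \ba^\top\bb/(\|\ba\|\|\bb\|)$ exists for all $\ba,\bb\in\{\w,\bv,\bq\}$, and write $r_q=\rho_{\w,\bq}$.

\section{Theoretical analysis of the two stages}

This section states the limits and explains the identity behind them. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Asymptotic expressions}

Let $F_\gamma$ be the Marchenko--Pastur law. It has density $\sqrt{(\theta_+-\theta)(\theta-\theta_-)}/(2\pi\gamma\theta)$ between $\theta_\pm=(1\pm\sqrt\gamma)^2$ and mass $\max\{0,1-1/\gamma\}$ at zero. Let $Q_\gamma$ be its quantile function, and define
\begin{equation}\label{eq:ell}
\ell_{\lambda,\gamma}(\theta)=1+\frac{(\lambda-1)(\lambda-\theta)}{\gamma\lambda},
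\qquad
\Delta(\alpha)=\int_0^{1-\alpha}\frac{dt}{\ell_{\lambda_u,\gamma_u}(Q_{\gamma_u}(t))}.
\end{equation}
We will see that $\Delta(\alpha)$ is the fraction of the spike $\bv$ that PCA discards. For $\ba,\bb\in\{\w,\bv,\bq\}$, set
\begin{equation}\label{eq:pbar}
\bar p_{\perp,\ba,\bb}=(1-\alpha)(\rho_{\ba,\bb}-\rho_{\ba,\bv}\rho_{\bb,\bv})+\Delta(\alpha)\,\rho_{\ba,\bv}\rho_{\bb,\bv},
\qquad
\bar p_{\ba,\bb}=\rho_{\ba,\bb}-\bar p_{\perp,\ba,\bb}.
\end{equation}
The effective downstream spike and the residual variance are
\[
\bar\lambda_l=1+(\lambda_l-1)\bar p_{\bq,\bq},\qquad
\seff=\bar p_{\perp,\w,\w}+\frac{\lambda_l-1}{\bar\lambda_l}\,\bar p_{\perp,\w,\bq}^2 .
\]
Finally, let $\Pi=(\X_l\Pm)^\dagger(\X_l\Pm)$ and
\begin{equation}\label{eq:pibar}
\bar\pi_{\ba,\bb}=
\begin{cases}
\bar p_{\ba,\bb}, & \geff<1,\\[3pt]
\dfrac{\bar p_{\ba,\bb}}{\geff}+\dfrac{(\geff-1)(\lambda_l-1)}{\geff(\geff-1+\bar\lambda_l)}\,\bar p_{\ba,\bq}\,\bar p_{\bb,\bq}, & \geff>1.
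\end{cases}
\end{equation}
Lemmas~\ref{lem:P} and~\ref{lem:Pi} show that $\bar p_\perp$, $\bar p$ and $\bar\pi$ are the limits of the normalised bilinear forms of $\Pperp$, $\Pm$ and $\Pi$. Remark~\ref{rem:match} checks that they equal the constants defined in \cite{source}.

\begin{theorem}[Estimation error; {\cite[Theorem~1]{source}}]\label{thm:est}
In the setting of Section~\ref{sec:setup},
\[
E^{\mathrm{est}}\as E^{\mathrm{est}}_\infty:=
\bar w\bigg(\underbrace{1-\bar\pi_{\w,\w}}_{\text{missing signal}}
+\underbrace{\frac{(\lambda_l-1)^2}{\bar\lambda_l^2}\,\bar p_{\perp,\w,\bq}^2\,\bar\pi_{\bq,\bq}}_{\text{leaked signal}}\bigg)
+\underbrace{\frac{\min\{\geff,1\}}{|\geff-1|}\big(\bar w\seff+\sigma^2\big)}_{\text{variance}} .
\]
\end{theorem}

The first two terms are the squared lengths of two orthogonal parts of the bias: the part of $\w$ outside the range of $\Pi$, and a multiple of $\Pi\bq$ that stands in for the discarded features. A test point also weights the component of the bias along $\bq$.

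\begin{theorem}[Generalisation error; {\cite[Theorem~2]{source}}]\label{thm:gen}
In the same setting,
\[
E^{\mathrm{gen}}\as E^{\mathrm{est}}_\infty+\bar w(\lambda_l-1)\bigg(r_q-\bar\pi_{\w,\bq}-\frac{\lambda_l-1}{\bar\lambda_l}\,\bar p_{\perp,\w,\bq}\,\bar\pi_{\bq,\bq}\bigg)^2+\sigma^2 .
\]
\end{theorem}

On the training set, only the noise outside the span of the retained features remains.

\begin{theorem}[Training error; {\cite[Theorem~3]{source}}]\label{thm:train}
In the same setting,
\[
E^{\mathrm{train}}\as\big(\bar w\seff+\sigma^2\big)\max\{0,1-\geff\}.
\]
\end{theorem}

\subsection{One identity for both projections}

Let $\Ss$ be a $d\times d$ Gaussian sample covariance with spike $(\lambda,\bv)$ and aspect ratio $\gamma$. Let $\D$ be a bounded reweighting of its eigenvectors, with weights that may depend on the eigenvalues and their ranks. Lemma~\ref{lem:overlap} states that
\[
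\bv^\top\ell_{\lambda,\gamma}(\Ss)\,\D\,\bv-\frac1d\Tr\D\as0 .
\]
The first term involves eigenvectors and the second only eigenvalues. We use this twice.
\begin{itemize}[leftmargin=2em]
\item[\emph{(a)}] For \emph{pretraining}, $\D$ inverts $\ell_{\lambda,\gamma}(\Ss)$ on the discarded subspace. The first term is then $\bv^\top\Pperp\bv$, and the second tends to $\Delta(\alpha)$. Zero eigenvalues are treated like all others. A possible outlier is always retained, so we never have to locate it or show that it exists.
\item[\emph{(b)}] For \emph{probing}, $\D$ projects onto the kernel of $\Ss$, where $\ell_{\lambda,\gamma}(\Ss)$ is the scalar $\ell_{\lambda,\gamma}(0)$. Dividing by this scalar gives the mass of the spike in the kernel, and hence \eqref{eq:pibar}.
\end{itemize}

\section{Discussion}

The eigenvector information behind Theorems~\ref{thm:est}--\ref{thm:train} is contained in one affine function, and that function comes from differentiating the Gaussian likelihood in the direction of the spike. The phase transition of PCA is included: Lemma~\ref{lem:P} with $m=1$, together with \eqref{eq:Delta0}, shows that the squared overlap of the leading principal component with $\bv$ tends to
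\[
1-\Delta(0)=\frac{\max\{0,\,1-\gamma_u/(\lambda_u-1)^2\}}{1+\gamma_u/(\lambda_u-1)},
\]
which is Paul's formula \cite{paul}.

The argument relies on Gaussian inputs and rank-one spikes. Both are assumptions of the theorems in \cite{source}, but the resolvent results that we avoid hold more widely and remain the natural tool for other designs. We have not revisited the ridge extension of \cite{source}, or the optimisation of the limits over $\alpha$.

\appendix
\section{Assumptions and proofs}\label{app:proofs}

\subsection{Assumptions and classical facts}\label{app:facts}

The assumptions are those of Section~\ref{sec:setup}. Limits are as $p\to\infty$ and hold almost surely. Matrix norms are operator norms.

We may take the experiments for different $p$ to be independent. Indeed, if independent variables satisfy $Y_p\to y$ almost surely, the second Borel--Cantelli lemma gives $\sum_p\PP(|Y_p-y|>\varepsilon)<\infty$ for all $\varepsilon>0$, and the first then gives $Y_p\to y$ under every coupling.

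\paragraph{White Gaussian matrices.} Let $\Z\in\RR^{n\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries and singular values $s_1\ge s_2\ge\cdots$. We quote two textbook facts.
\begin{itemize}[leftmargin=3em]
\item[(F1)] \cite[Chapter~3]{bai} If $d/n\to\gamma\in(0,\infty)$, the empirical eigenvalue distribution of $\Z^\top\Z/n$ converges weakly to $F_\gamma$, almost surely. For $x\ge\theta_+$ and for $\gamma\neq1$, respectively,
\[
\int\frac{dF_\gamma(\theta)}{x-\theta}=\frac{x+\gamma-1-\sqrt{(x-1-\gamma)^2-4\gamma}}{2\gamma x},
\qquad
\gamma\int_{(0,\infty)}\frac{dF_\gamma(\theta)}{\theta}=\frac{\min\{\gamma,1\}}{|\gamma-1|}.
\]
\item[(F2)] \cite[Theorem~II.13]{davidson} For $t>0$, each of the events $s_1>\sqrt n+\sqrt d+t$ and $s_{\min\{n,d\}}<|\sqrt n-\sqrt d|-t$ has probability at most $e^{-t^2/2}$.
\end{itemize}

\paragraph{Spiked samples.} By a \emph{$(\lambda,\gamma)$-spiked sample with direction $\bv$} we mean a sequence of $n\times d$ matrices $\X=\Z\bSigma^{1/2}$, with $\bSigma=\I_d+(\lambda^{(p)}-1)\bv\bv^\top$ deterministic and $\|\bv\|=1$, where $n\asymp p$, $d/n\to\gamma\in[0,\infty)$ and $1\le\lambda^{(p)}\to\lambda<\infty$. Write
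\[
\Ss=\frac1n\X^\top\X=\sum_{i=1}^d\theta_i\bu_i\bu_i^\top,\qquad\theta_1\ge\dots\ge\theta_d,
\]
with the orthonormal basis of each eigenspace drawn uniformly given $\X$.

The matrix $\X\X^\top-\Z\Z^\top$ is positive semidefinite of rank at most one, so $s_i^2\le n\theta_i\le s_{i-1}^2$ by interlacing (with $s_0=\infty$, and $s_i=0$ for $i>\min\{n,d\}$). Hence (F1) and (F2) give
\begin{equation}\label{eq:eig}
\liminf\theta_{\min\{n,d\}}\ge\theta_-\qquad\text{and, if $\gamma>0$,}\qquad
\limsup\theta_2\le\theta_+,\quad \frac1d\sum_i\delta_{\theta_i}\Rightarrow F_\gamma .
\end{equation}
Applying (F2) to $\Z$ and to the single column $\Z\bv$ also gives
\begin{equation}\label{eq:norm}
\EE\|\Ss\|^2=O(1),\qquad \bv^\top\Ss\bv=\lambda^{(p)}\|\Z\bv\|^2/n\to\lambda .
\end{equation}

\subsection{Main ideas of the proofs}\label{app:ideas}

We reduce the errors to bilinear forms of $\Pm$ and $\Pi$. The lemmas used for this are proved in Appendix~\ref{app:lemmas}, which relies only on Appendix~\ref{app:facts}. Condition on the pretraining stage for all $p$, fixing a realisation on which Lemma~\ref{lem:P} holds, and write $n=n_l$.

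\paragraph{Discarded signal as noise.} Put
\[
\tilde\lambda=1+(\lambda_l-1)\bq^\top\Pm\bq,\qquad
A=\frac{\lambda_l-1}{\tilde\lambda}\,\bq^\top\Pperp\w,\qquad
\w_0=\Pm(\w+A\bq).
\]
Then $(\lambda_l-1)\bq^\top(\w-\w_0)=A\tilde\lambda-A(\tilde\lambda-1)=A$, and so
\[
\bSigma_l(\w-\w_0)=\w-\w_0+A\bq=\Pperp(\w+A\bq).
\]
Since $\Pm$ annihilates this vector, the Gaussian vector $\X_l(\w-\w_0)$ is uncorrelated with $\X_l\Pm$, hence independent of it. Its entries are i.i.d.\ with variance $\tau^2=\w^\top\Pperp(\w+A\bq)$. We can therefore write
\begin{equation}\label{eq:labels}
\y_l=\X_l\Pm(\w+A\bq)+\tau\sqrt n\,\bz+\bxi,
\end{equation}
where $\bz\sim\mathcal N(0,\I_n/n)$, $\X_l\Pm$ and $\bxi$ are independent. By Lemma~\ref{lem:P},
\begin{equation}\label{eq:Atau}
A\to\sqrt{\bar w}\,\frac{\lambda_l-1}{\bar\lambda_l}\,\bar p_{\perp,\w,\bq},\qquad \tau^2\to\bar w\seff .
\end{equation}

\subsection{Proof for the estimation and generalisation errors}

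\begin{proof}[Proof of Theorems~\ref{thm:est} and~\ref{thm:gen}]
Let $\M=(\X_l\Pm)^\dagger$ and $\be=(\I-\Pi)\w-A\Pi\bq$. Both are functions of $\X_l\Pm$, and $\|\be\|$ is bounded. By \eqref{eq:labels},
\[
\w-\what=\be-\M(\tau\sqrt n\,\bz+\bxi).
\]

\emph{Step 1: Size of $\M$.} By Lemma~\ref{lem:Pi}, $\X_l\bU_m$ is a $(\bar\lambda_l,\geff)$-spiked sample. Since $\geff\ne1$, \eqref{eq:eig} shows that its nonzero eigenvalues $\theta_i$ stay bounded away from zero. Thus
\begin{equation}\label{eq:M}
n\|\M\|^2=O(1),\qquad
\Tr\M^\top\M=\frac1n\sum_{\theta_i>0}\frac1{\theta_i}\to\frac{\min\{\geff,1\}}{|\geff-1|}.
\end{equation}
The limit follows from \eqref{eq:eig} and (F1) if $\geff>0$, and from $\Tr\M^\top\M\le m\|\M\|^2$ if $\geff=0$.

\emph{Step 2: Averaging the noise.} For $\W\in\{\I_p,\bSigma_l\}$, let $\K=n\M^\top\W\M$ and $\bc=\sqrt n\,\M^\top\W\be$. These are bounded and independent of $\bz$, and $\frac1n\Tr\K$ differs from $\Tr\M^\top\M$ by at most $(\lambda_l-1)\|\M\|^2\to0$. By \eqref{eq:iso} in Lemma~\ref{lem:ibp},
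\begin{align*}
\EE_{\bxi}(\w-\what)^\top\W(\w-\what)
&=\be^\top\W\be-2\tau\,\bc^\top\bz+\tau^2\,\bz^\top\K\bz+\frac{\sigma^2}n\Tr\K\\
&=\be^\top\W\be+(\tau^2+\sigma^2)\Tr\M^\top\M+o(1).
\end{align*}

\emph{Combining.} The left side is $E^{\mathrm{est}}$ for $\W=\I_p$ and $E^{\mathrm{gen}}-\sigma^2$ for $\W=\bSigma_l$. As $\Pi$ is an orthogonal projection,
\begin{align*}
\|\be\|^2&=\|\w\|^2-\w^\top\Pi\w+A^2\,\bq^\top\Pi\bq,\\
\be^\top\bSigma_l\be&=\|\be\|^2+(\lambda_l-1)\big(\w^\top\bq-\w^\top\Pi\bq-A\,\bq^\top\Pi\bq\big)^2 .
\end{align*}
Substituting \eqref{eq:Atau}, \eqref{eq:M} and Lemma~\ref{lem:Pi} gives both limits for almost every realisation of the pretraining stage, hence almost surely.
\end{proof}

\subsection{Proof for the training error}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $\K$ project onto the orthogonal complement of the column space of $\X_l\Pm$, so that $\Tr\K=\max\{0,n-m\}$. Since $\what=\Pm\what$, the residual is $\K\y_l$, which equals $\K(\tau\sqrt n\,\bz+\bxi)$ by \eqref{eq:labels}. Hence $E^{\mathrm{train}}=\tau^2\,\bz^\top\K\bz+\frac{\sigma^2}{n}\Tr\K$, and \eqref{eq:iso} and \eqref{eq:Atau} give the limit.
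\end{proof}

\subsection{Auxiliary lemmas}\label{app:lemmas}

\begin{lemma}[Integration by parts on the sphere]\label{lem:ibp}
Let $\B,\D$ be symmetric $d\times d$ matrices with $d\ge2$ and $\|\D\|\le1$. If $\bz$ has density $f(\bz)\propto\exp(\bz^\top\B\bz/2)$ on the unit sphere, then
\[
R:=\Tr\D-d\,\bz^\top\D\bz+\bz^\top\B\D\bz-(\bz^\top\B\bz)(\bz^\top\D\bz)
\qquad\text{satisfies}\qquad \EE R^4\le36\,(d+3\|\B\|)^2 .
\]
Consequently, let $d\asymp p$ and let $\bz$ be either uniform on the unit sphere or $\mathcal N(0,\I_d/d)$. If a symmetric matrix $\K$ and a vector $\bc$ are independent of $\bz$, with norms almost surely bounded in $p$, then
\begin{equation}\label{eq:iso}
\bz^\top\K\bz-\frac1d\Tr\K\to0,\qquad \bc^\top\bz\to0 .
\end{equation}
\end{lemma}

\begin{proof}
The vector field $V(\bz)=\D\bz-(\bz^\top\D\bz)\bz$ is tangent to the sphere, and $\|V\|\le1$. Its divergence on the sphere is the trace over $\bz^\perp$ of its Jacobian $\D-(\bz^\top\D\bz)\I-2\bz\bz^\top\D$, which is $\Tr\D-d\,\bz^\top\D\bz$. Therefore $\dv(fV)=(\dv V+\bz^\top\B V)f=Rf$. The sphere has no boundary, so
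\[
0=\int\dv(R^3fV)=\EE R^4+3\,\EE\big[R^2\,V^\top\nabla R\big].
\]
Differentiating $R$ term by term gives $\|\nabla R\|\le L:=2d+6\|\B\|$. Hence $\EE R^4\le3L\,\EE R^2\le3L(\EE R^4)^{1/2}$, that is, $\EE R^4\le9L^2$.

For \eqref{eq:iso} with $\bz$ uniform, condition on $\K$ and take $\B=0$, $\D=\K/\max\{1,\|\K\|\}$. Then $\sum_p\EE(R/d)^4<\infty$, so $R/d\to0$, which gives the first limit. The second is the case $\K=\bc\bc^\top$. A Gaussian $\bz$ is a uniform direction multiplied by $\|\bz\|$, and $\|\bz\|\to1$ by (F2).
\end{proof}

\begin{lemma}[Overlap identity]\label{lem:overlap}
Consider a $(\lambda,\gamma)$-spiked sample with direction $\bv$ and $\gamma>0$. Let $\D=\sum_ih_i\bu_i\bu_i^\top$, where the $h_i$ are measurable functions of $(\theta_1,\dots,\theta_d)$, bounded by a constant independent of $i$ and $p$. Then
\begin{equation}\label{eq:key}
\bv^\top\ell_{\lambda,\gamma}(\Ss)\,\D\,\bv=\frac{\Tr\D}d+o(1).
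\end{equation}
Moreover, for deterministic vectors $\ba,\bb$ of bounded norm,
\begin{equation}\label{eq:bilinear}
\ba^\top\D\bb=\frac{\Tr\D}d\,\ba^\top\bb+\Big(\bv^\top\D\bv-\frac{\Tr\D}d\Big)(\ba^\top\bv)(\bb^\top\bv)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $\|\D\|\le1$. For any orthogonal $\mathbf O$, replacing $\bv$ by $\mathbf O\bv$ changes the law of $(\Ss,\D)$ into that of $(\mathbf O\Ss\mathbf O^\top,\mathbf O\D\mathbf O^\top)$. We use this symmetry twice.

\emph{Step 1: Along the spike.} The joint law of the two terms in \eqref{eq:key} does not depend on $\bv$, so we may draw $\bv$ uniformly from the sphere before drawing $\X$. With $\kappa=1-1/\lambda^{(p)}$, we have $\bSigma^{-1}=\I-\kappa\bv\bv^\top$, and $\det\bSigma$ does not depend on $\bv$. By Bayes' rule, the density of $\bv$ given $\X$ is proportional to
\[
\exp\big(\kappa\|\X\bv\|^2/2\big)=\exp\big(n\kappa\,\bv^\top\Ss\bv/2\big).
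\]
Conditioning also on the $\bu_i$ changes nothing, because they are drawn using $\X$ alone. So Lemma~\ref{lem:ibp} applies conditionally, with $\bz=\bv$ and $\B=n\kappa\Ss$, and
\[
\frac Rd=\frac{\Tr\D}d-\bv^\top\Big[\I+\frac{n\kappa}d\big((\bv^\top\Ss\bv)\I-\Ss\big)\Big]\D\bv,
\qquad
\EE\Big(\frac Rd\Big)^4\le\frac{36\,\EE(d+3n\|\Ss\|)^2}{d^4}.
\]
By \eqref{eq:norm} the bound is $O(p^{-2})$, so $R/d\to0$. Finally, $n\kappa/d\to(\lambda-1)/(\gamma\lambda)$ and $|\bv^\top\Ss\D\bv|\le\bv^\top\Ss\bv\to\lambda$, so the bracket may be replaced by $\ell_{\lambda,\gamma}(\Ss)$. This proves \eqref{eq:key}.

\emph{Step 2: Orthogonal to the spike.} Now keep $\bv$ fixed. Split $\ba$ and $\bb$ along $\bv$ and $\bv^\perp$. By polarisation, \eqref{eq:bilinear} reduces to showing that $\ba^\top\D\ba-\frac1d\Tr\D\to0$ and $\ba^\top\D\bv\to0$ for unit vectors $\ba\perp\bv$. By the symmetry with $\mathbf O\bv=\bv$, the laws of these two quantities do not depend on $\ba$. We may thus take $\ba$ uniform on the unit sphere of $\bv^\perp$ and independent of $\D$. Both limits now follow from \eqref{eq:iso} in $\bv^\perp$, with $\K$ the compression of $\D$ and $\bc$ the projection of $\D\bv$, since $|\Tr\K-\Tr\D|\le1$.
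\end{proof}

\begin{lemma}[Limit of the pretraining projection]\label{lem:P}
For $\ba,\bb\in\{\w,\bv,\bq\}$, we have $\ba^\top\Pperp\bb/(\|\ba\|\|\bb\|)\to\bar p_{\perp,\ba,\bb}$, and hence $\ba^\top\Pm\bb/(\|\ba\|\|\bb\|)\to\bar p_{\ba,\bb}$.
\end{lemma}

\begin{proof}
The matrix $\X_u$ is a $(\lambda,\gamma)$-spiked sample with $(\lambda,\gamma)=(\lambda_u,\gamma_u)$. By \eqref{eq:bilinear} with $\D=\Pperp=\sum_{i>m}\bu_i\bu_i^\top$, it suffices to show that $\bv^\top\Pperp\bv\to\Delta(\alpha)$. Put $\beta=\lambda-1$ and $\ell=\ell_{\lambda,\gamma}$, so that
\[
\ell(\theta)=\frac{\beta}{\gamma\lambda}(\theta^*-\theta),\qquad
\theta^*=\frac{\lambda(\beta+\gamma)}\beta=1+\gamma+\beta+\frac\gamma\beta\ \ge\ \theta_+ ,
\]
with $\theta^*=\theta_+$ exactly when $\beta=\sqrt\gamma$. At $x=\theta^*$, the square root in (F1) equals $|\beta-\gamma/\beta|$, which gives
\begin{equation}\label{eq:Delta0}
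\Delta(0)=\int\frac{dF_\gamma}{\ell}=\frac{\gamma+\min\{\beta,\gamma/\beta\}}{\gamma+\beta}.
\end{equation}

\emph{Case $\beta\ne\sqrt\gamma$ or $\alpha>0$.} By \eqref{eq:eig}, there is a constant $c<\theta^*$ such that eventually $\theta_i\le c$ for all $i>m$. Indeed, if $\theta^*>\theta_+$, any $c\in(\theta_+,\theta^*)$ works because $m\ge1$. If $\alpha>0$, any $c\in(0,\theta_+)$ with $F_\gamma((c,\infty))<\alpha$ works. Take the bounded weights $h_i=\mathbf 1\{i>m\}/\ell(\min\{\theta_i,c\})$. Eventually $\ell(\Ss)\D=\Pperp$, so \eqref{eq:key} reads
\[
\bv^\top\Pperp\bv=\frac1p\sum_{i>m}\frac1{\ell(\theta_i)}+o(1)=\int_0^{1-m/p}\frac{dt}{\ell(\hat Q(t))}+o(1),
\]
where $\hat Q$ is the empirical quantile function of the eigenvalues. By \eqref{eq:eig}, $\hat Q\to Q_\gamma$ almost everywhere. The integrand lies in $[0,1/\ell(c)]$, so the integral tends to $\Delta(\alpha)$.

\emph{Case $\beta=\sqrt\gamma$ and $\alpha=0$.} The quantity $\bv^\top\Pperp\bv$ is at most $1$ and nonincreasing in $m$. Comparing with $\lceil p/k\rceil$ retained components, the first case gives $\liminf\bv^\top\Pperp\bv\ge\Delta(1/k)$ for every integer $k\ge1$. As $k\to\infty$, this bound increases to $\Delta(0)$, which equals $1$ by \eqref{eq:Delta0}.
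\end{proof}

\begin{lemma}[Limit of the effective projection]\label{lem:Pi}
Conditionally on almost every realisation of the pretraining stage, $\X_l\bU_m$ is a $(\bar\lambda_l,\geff)$-spiked sample, and $\ba^\top\Pi\bb/(\|\ba\|\|\bb\|)\to\bar\pi_{\ba,\bb}$ for $\ba,\bb\in\{\w,\bv,\bq\}$.
\end{lemma}

\begin{proof}
Let $\tilde\bq=\bU_m^\top\bq/\|\Pm\bq\|$ (any unit vector if $\Pm\bq=0$) and $\tilde\lambda=1+(\lambda_l-1)\bq^\top\Pm\bq$. The rows of $\X_l\bU_m$ are i.i.d.\ centred Gaussians with covariance $\I_m+(\tilde\lambda-1)\tilde\bq\tilde\bq^\top$, and $\tilde\lambda\to\bar\lambda_l$ by Lemma~\ref{lem:P}. This is the first claim.

Write $g=\geff$. If $g<1$, then eventually $\X_l\bU_m$ has full column rank and $\Pi=\Pm$, so Lemma~\ref{lem:P} applies. If $g>1$, let $\D$ project onto the kernel of $\X_l\bU_m$. Then $\Pi=\Pm-\bU_m\D\bU_m^\top$, $\Ss\D=0$ and $\frac1m\Tr\D\to1-1/g$. By \eqref{eq:key},
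\[
\tilde\bq^\top\D\tilde\bq\to\frac{1-1/g}{\ell_{\bar\lambda_l,g}(0)}=\frac{g-1}{g-1+\bar\lambda_l}.
\]
Applying \eqref{eq:bilinear} to $\bU_m^\top\ba$ and $\bU_m^\top\bb$ gives
\[
\ba^\top\Pi\bb=\frac{\ba^\top\Pm\bb}g+\frac{(g-1)(\tilde\lambda-1)}{g\,(g-1+\bar\lambda_l)}\,(\ba^\top\bU_m\tilde\bq)(\bb^\top\bU_m\tilde\bq)+o(1).
\]
Since $(\tilde\lambda-1)(\ba^\top\bU_m\tilde\bq)(\bb^\top\bU_m\tilde\bq)=(\lambda_l-1)(\ba^\top\Pm\bq)(\bb^\top\Pm\bq)$, Lemma~\ref{lem:P} yields \eqref{eq:pibar}.
\end{proof}

\begin{remark}[Agreement with the constants of \cite{source}]\label{rem:match}
Write $\gamma=\gamma_u$. In \cite[Lemmas~3--5]{source}, $\bar p_{\perp,\ba,\bb}$ is a sum over the two population eigenvalues $\lambda\in\{1,\lambda_u\}$, with respective weights $\rho_{\ba,\bb}-\rho_{\ba,\bv}\rho_{\bb,\bv}$ and $\rho_{\ba,\bv}\rho_{\bb,\bv}$. Each summand is built from a bulk density relative to $F_\gamma$ and, when $\gamma>1$, a mass at zero. These are
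\[
\frac{\lambda\gamma}{\lambda^2-\lambda(1-\gamma+\theta)+\theta}=\frac1{\ell_{\lambda,\gamma}(\theta)},
\qquad
\frac{\gamma-1}{\gamma-1+\lambda}=\frac{1-1/\gamma}{\ell_{\lambda,\gamma}(0)} .
\]
The summand is the bulk integral up to the $(1-\alpha)$-quantile if $\gamma\le1$; that integral plus the mass at zero if $\gamma>1$ and $\alpha<1/\gamma$; and the fraction $(1-\alpha)/(1-1/\gamma)$ of the mass at zero otherwise. In all three cases this is $\int_0^{1-\alpha}dt/\ell_{\lambda,\gamma}(Q_\gamma(t))$, which equals $1-\alpha$ for $\lambda=1$ and $\Delta(\alpha)$ for $\lambda=\lambda_u$. We thus recover \eqref{eq:pbar}. Likewise, \cite{source} writes the coefficient of $\bar p_{\ba,\bq}\bar p_{\bb,\bq}$ in \eqref{eq:pibar} as
\[
\frac1{\bar p_{\bq,\bq}}\Big(\frac{\bar\lambda_l}{\geff-1+\bar\lambda_l}-\frac1{\geff}\Big),
\]
which is the same number because $\bar\lambda_l-1=(\lambda_l-1)\bar p_{\bq,\bq}$.
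\end{remark}

\end{document}
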